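\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ep}{\epsilon}
\newcommand{\s}{\sigma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mone}{m^\ep_1}
\newcommand{\mr}{m^\ep_{\mathrm{ridge}}}

\title{The cost of accuracy\\ for shallow networks expressing monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep network can multiply $n$ numbers with linearly many neurons, while a single hidden layer needs about $2^n$ as the error tends to zero. We determine the cost of a single hidden layer at every error level. For any smooth non-polynomial activation, approximating $x_1\cdots x_n$ on $[-R,R]^n$ to error $\ep\le R^n/2$ takes $\min\{2^n,R^{2n}/\ep^2\}$ neurons, up to a factor polynomial in $n$ alone. The lower bound allows unbounded weights, biases, and a different, possibly discontinuous, activation at each neuron. For a general monomial, we find the neuron count up to a factor polynomial in the degree at both low and high accuracy, and up to constant factors in the exponent at all accuracies. We also show that, on uniformly random inputs, a shallow network of subexponential size predicts the product hardly better than the zero function does.
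\end{abstract}

\section{Introduction}
Multiplication is among the simplest tasks for which depth is known to help a neural network. It is therefore a natural place to ask how much depth helps. The aim of this paper is to answer that question when the network is allowed to make an error of a prescribed size.

The main theorem of \citet{rolnick} concerns the monomial $x_1^{r_1}\cdots x_n^{r_n}$. It states that one hidden layer needs $\prod_i(r_i+1)$ neurons, while a deep network needs only $\mathcal O(n+\sum_i\log r_i)$. The shallow bound has three limitations. It applies only in the limit of vanishing error, and gives no information at any specified error. It is stated for networks without biases. And it requires nonzero Taylor coefficients, which excludes $\tanh$, the logistic function and rectified linear units (ReLUs).

We remove all three limitations from the lower bound, at the price of a factor polynomial in the degree, and we give matching constructions. Some such factor is necessary: the exact equality in the original theorem fails for certain activations that satisfy its hypotheses (see \S\ref{sec:general}).

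The main results are these:
\begin{itemize}
\item A monomial of degree $d$ can be approximated to relative error $\eta$ by \textbf{one hidden layer with about $\eta^{-2}$ neurons}, up to a factor polynomial in $d$ and $\log(1/\eta)$ (see \S\ref{sec:upper}).
\item For the product of $n$ inputs, \textbf{the true cost is $\min\{2^n,\eta^{-2}\}$}, up to a factor polynomial in $n$, and \textbf{no choice of activation does better}. We also find the order of the exponent for every monomial and every accuracy, and prove an exponential lower bound in mean square (see \S\ref{sec:lower}).
\item At fixed absolute error on $[-R,R]^n$ with $R\ge1$, \textbf{the advantage of depth is exponential with base exactly $\min\{R^2,2\}$} (see \S\ref{sec:depth}).
\end{itemize}

\section{Related Work}
\citet{lin} showed that matching the Taylor expansion of a product of $n$ inputs takes $2^n$ neurons in one hidden layer, and \citet{rolnick} treated general monomials. These arguments count linearly independent partial derivatives, a method familiar from arithmetic circuit complexity \citep{nisan}.

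At a fixed error, the previous lower bounds for products that we know of are specific to ReLUs. \citet{shapira} and \citet{gonon} count linear pieces to obtain exponential bounds at every fixed depth when $R>1$. For one hidden layer, Shapira's proof gives the base $\sqrt{(R+1)/2}$. We show that the correct base for ReLUs is $R^2$ when $1\le R\le\sqrt2$. (For large $R$, counting pieces gives more than $2^n$, and we do not improve on it.) On $[0,1]^n$, \citet{blanchard} approximate the product with two hidden layers and size polynomial in $n$ and $1/\ep$. \citet{shapira} uses one hidden layer, with size a polynomial in $n$ whose degree depends on $\ep$. Our construction has one hidden layer, works on $[-1,1]^n$, and is polynomial in both parameters. It uses the sampling method of Maurey \citep{pisier} and \citet{barron}.

Separations for specially constructed targets are given by \citet{eldan}, \citet{daniely} and \citet{safran}, among others. The closest to our method is that of \citet{zhu}. They integrate a network against a tensor product of matrices of test functions, chosen so that each neuron contributes rank at most one. This yields an exponential lower bound on a cube, for arbitrary activations and a target built to suit the test. Related rank arguments apply to sums of coherent states \citep{cottier,reardon}, and \citet{maiorov} exploited the fact that the polynomial moments of a ridge function on a ball depend on few parameters. We also use a tensor product test, together with the fact that a small perturbation of the identity matrix has high rank \citep{alon}. The difficulty is that losing a constant factor in each variable would change the base of the exponential. Our test loses only a constant factor over all $n$ variables together, and in exchange each neuron contributes polynomial rank.

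\section{The power of tolerating error}
\label{sec:upper}
A \emph{shallow network} with $m$ neurons is a function $\sum_{j=1}^m w_j\s(\av_j\cdot\x+b_j)$, with arbitrary real parameters. A \emph{ridge function} has the form $g(\av\cdot\x)$. Throughout, $\s$ and $g$ are Borel measurable and bounded on bounded sets. The letters $c,C$ denote positive absolute constants, which may change between occurrences, and $\log$ is the natural logarithm.

\begin{defn}
Fix $R>0$. Let $\mone(p)$ be the least number of neurons in a shallow network $f$ with $|f-p|\le\ep$ on $[-R,R]^n$. Let $\mr(p)$ be the least number of ridge functions whose sum $f$ has this property.
\end{defn}

Thus $\mr(p)\le\mone(p)$ for every $\s$. All our lower bounds are for $\mr$. Upper bounds need an assumption on $\s$.

\begin{defn}
The activation $\s$ is \emph{regular} if it is infinitely differentiable near some point $b_0$ with $\s^{(k)}(b_0)\ne0$ for all $k\ge0$.
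\end{defn}

An activation that is infinitely differentiable and not a polynomial on some open interval is regular \citep[\S3]{pinkus}. This includes $\tanh$, the logistic function, softplus and GELU. If $b_0=0$, our constructions for regular $\s$ use no biases.

Unless stated otherwise, we write
\[
p(\x)=x_1^{r_1}\cdots x_n^{r_n}\quad(r_i\ge1),\qquad d=\sum_i r_i,\qquad \eta=\ep/R^d,
\]
and assume $0<\eta\le1/2$. The number $\eta$ is the error relative to the maximum of $|p|$. By homogeneity, we may and do take $R=1$ and $\ep=\eta$ in all proofs about monomials.

We begin with two known constructions \citep{pinkus,rolnick}.

\begin{prop}\label{prop:diff}
Let $\s$ be regular.
\begin{enumerate}[(i)]
\item If $g$ is a polynomial of degree less than $D$, then $g(\av\cdot\x)$ is a uniform limit on the cube of shallow networks with $D$ neurons.
\item $\mone(p)\le\prod_i(r_i+1)$ for every $\ep>0$.
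\end{enumerate}
\end{prop}
\begin{proof}
For $\mathbf y$ in a bounded subset of $\mathbb R^k$ and small $\delta>0$,
\[
\delta^{-k}\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\s\Big(b_0+\delta\sum_{j\in S}y_j\Big)
=y_1\cdots y_k\int_{[0,1]^k}\s^{(k)}(b_0+\delta\,\mathbf t\cdot\mathbf y)\,d\mathbf t .
\]
This tends uniformly to $\s^{(k)}(b_0)\,y_1\cdots y_k$ as $\delta\to0$. For (i), set every $y_j=\av\cdot\x$. All powers $k<D$ then use the same neurons $\s(b_0+j\delta\,\av\cdot\x)$, $0\le j<D$. For (ii), take $k=d$ and let $\mathbf y$ list each $x_i$ exactly $r_i$ times. The sum then contains $\prod_i(r_i+1)$ distinct neurons.
\end{proof}

When some error is allowed, far fewer neurons can suffice. The reason is that the function $x$ on $[-1,1]$ extends to a triangle wave whose Fourier coefficients have absolute sum exactly $1$. This sum does not grow when we take products.

\begin{thm}\label{thm:upper}
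If $\s$ is regular, then $\mone(p)\le Cnd^2\eta^{-2}\log^2(d/\eta)$. If $\s$ is the ReLU, then $\mone(p)\le Cnd^8\eta^{-2}\log^5(d/\eta)$.
\end{thm}
\begin{proof}
Put $b=1+1/d$, $q=\lceil\log_2(9d/\eta)\rceil$ and $\Omega=2qd^2$. For $|x|\le b$,
\[
x=\frac{8b}{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi x}{2b},
\]
and the coefficients have absolute sum $b$. Convolve this series $q$ times with the uniform distribution on $[-1/(qd),1/(qd)]$. Its values on $[-1,1]$ do not change. The coefficient at frequency $\omega$ is multiplied by $(\sin y/y)^q$, where $y=\omega/(qd)$. Now discard the frequencies above $2qd$. We obtain a finite sine sum $\tau$, with coefficients of absolute sum at most $b$, such that $|\tau(x)-x|\le b2^{-q}$ on $[-1,1]$.

Let $F(\x)=\prod_i\tau(x_i)^{r_i}$. Replacing one factor at a time gives $|F-p|\le db^d2^{-q}\le e\eta/9$ on the cube. Expanding the product gives a finite sum
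\begin{equation}\label{eq:F}
F(\x)=\sum_\nu\gamma_\nu\cos(\av_\nu\cdot\x+\theta_\nu),\qquad \gamma_\nu\ge0,\quad\sum_\nu\gamma_\nu\le b^d\le e,\quad\|\av_\nu\|_1\le\Omega.
\end{equation}

We next sample from this sum. Suppose that $F=\mathbb EZ$ on the cube, where the random function $Z$ is bounded by $A\ge1$ and is $A\Omega$-Lipschitz for the $\ell_\infty$ metric. The cube has a net of radius $\eta/(12A\Omega)$ with $\lceil12A\Omega/\eta\rceil^n$ points. By Hoeffding's inequality, the mean of $m$ independent copies of $Z$ differs from $F$ by more than $\eta/6$ at a given point with probability at most $2\exp(-m\eta^2/(72A^2))$. A union bound and the Lipschitz condition show that some mean of
\begin{equation}\label{eq:sample}
m\le CnA^2\eta^{-2}\log(A\Omega/\eta)
\end{equation}
copies is within $\eta/3$ of $F$ on the entire cube.

For regular $\s$, choose $\nu$ with probability proportional to $\gamma_\nu$, and let $Z$ be the corresponding cosine multiplied by the total weight in (\ref{eq:F}). We may take $A=e$. In each sampled term, replace $\cos(y+\theta_\nu)$ by its Taylor polynomial in $y$ of degree less than $D=6\Omega$. This changes the mean by at most $e\Omega^D/D!\le e2^{-D}\le e\eta/9$. The total error is at most $(1/3+2e/9)\eta<\eta$, so Proposition \ref{prop:diff}(i) gives $\mone(p)\le mD$, as required.

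For the ReLU $y_+=\max(y,0)$, we use the identity
\[
\cos(y+\theta)=\cos(\theta-\Omega)\,(1)_+-\sin(\theta-\Omega)\,(y+\Omega)_+-\int_{-\Omega}^{\Omega}\cos(z+\theta)\,(y-z)_+\,dz,
\]
valid for $|y|\le\Omega$. It expresses $F$ as a mixture of neurons with total absolute weight at most $3e\Omega$. Each neuron is bounded by $2\Omega$ and is $\Omega$-Lipschitz on the cube. Hence (\ref{eq:sample}) applies with $A=6e\Omega^2$ and with $Z$ a multiple of a single neuron.
\end{proof}

\section{The inefficiency of shallow networks at finite accuracy}
\label{sec:lower}
We now have two constructions, of sizes roughly $\prod_i(r_i+1)$ and $\eta^{-2}$. This section shows how close they are to optimal. The proofs are in the Appendix.

\subsection{Products}
For the product, the better of the two constructions is optimal at every accuracy, up to a polynomial factor.

\begin{thm}\label{thm:product}
Let $p(\x)=x_1\cdots x_n$, let $0<\ep\le R^n/2$, and put $M=\min\{2^n,R^{2n}/\ep^2\}$. For every regular $\s$,
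\[
\frac{cM}{n^2\log 2n}\le\mr(p)\le\mone(p)\le Cn^5M.
\]
\end{thm}

The ratio of the two bounds depends on neither $\ep$ nor $R$. In particular, the full cost of about $2^n$ is reached at relative error about $2^{-n/2}$, and not before. The result extends to sparse multilinear polynomials, whose cost is that of their most expensive term.

\begin{thm}\label{thm:sparse}
Let $p(\x)=\sum_{j=1}^s\alpha_j\prod_{i\in S_j}x_i$, where the $\alpha_j$ are nonzero and the $S_j\subseteq\{1,\dots,n\}$ are distinct and nonempty. Put $A_j=|\alpha_j|R^{|S_j|}$ and $M=\max_j\min\{2^{|S_j|},A_j^2/\ep^2\}$. If $0<\ep\le\frac12\max_jA_j$ and $\s$ is regular, then
\[
\frac{cM}{sn^2\log2n}\le\mr(p)\le\mone(p)\le Cs^3n^5M.
\]
\end{thm}

\subsection{General monomials}
\label{sec:general}
With larger exponents there is an intermediate range of accuracies, in which the variable $x_i$ contributes only part of its factor $r_i+1$. To describe this range, put $\phi_r(k)=k\log(er/k)$ for $0<k\le r$, and $\phi_r(0)=0$. For $L\ge0$, define
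\[
B(L)=\max\Big\{\prod_i(k_i+1)\ :\ k_i\in\{0,\dots,r_i\},\ \sum_i\phi_{r_i}(k_i)\le L\Big\}.
\]
This quantity increases from $B(0)=1$ to $B(d)=\prod_i(r_i+1)$.

\begin{thm}\label{thm:monomial}
Let $p(\x)=x_1^{r_1}\cdots x_n^{r_n}$ have degree $d$, let $\eta=\ep/R^d\in(0,1/2]$, and let $\s$ be regular.
\begin{enumerate}[(i)]
\item If $\eta\ge2^{-n/2}$, then
\[
\frac{c\,\eta^{-2}}{nd\log2d}\le\mr(p)\le\mone(p)\le Cnd^2\eta^{-2}\log^2(d/\eta).
\]
\item If $\eta\le24^{-d}$, then
\[
\frac1{2(d+1)}\prod_i(r_i+1)\le\mr(p)\le\mone(p)\le\prod_i(r_i+1).
\]
\item For every $\eta$, with $L=\log(1/\eta)$ and $H=\min\{n,L\}+\log B(L)$,
\[
(2d)^{-C}e^{cH}\le\mr(p)\le\mone(p)\le(2d)^Ce^{CH}.
\]
\end{enumerate}
\end{thm}

By part (ii), an error of $1$ on $[-24,24]^n$ already forces the count of \citet{rolnick}, up to the factor $2(d+1)$, whatever the activation.

A factor of order $d$ must be lost here, even as $\ep\to0$ and even without biases. Consider $\s(t)=2t^d+\sin t+\cos t$, all of whose Taylor coefficients are nonzero. As $\lambda\to\infty$, the single neuron $\s(\lambda t)/(2\lambda^d)$ tends uniformly to $t^d$. So $x^d$ needs one neuron, whereas Theorem 4.1(i) of \citet{rolnick} asserts that it needs $d+1$. The proof there infers convergence of Taylor coefficients from uniform convergence, which can fail when the weights are unbounded. This example does not affect their theorem on Taylor approximation. Our arguments use only integrals of the network, and these are controlled by the uniform error.

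\subsection{Mean square error}
A monomial in many variables is large only near the corners of the cube, so one might suspect that the difficulty is confined to rare inputs. The next theorem shows that it is also present in mean square, when the error is compared with the norm of $p$.

\begin{thm}\label{thm:mean}
Let $p(\x)=x_1^{r_1}\cdots x_n^{r_n}$ have degree $d$, and let $f$ be a sum of $m\ge1$ ridge functions. For every $R>0$, in the norm of $L^2([-R,R]^n)$,
\[
\|f-p\|_2^2\ge\Big(1-6d\sqrt{m\,(3/4)^n}\Big)\|p\|_2^2 .
\]
\end{thm}

For instance, a shallow network with $1.3^n$ neurons explains only an exponentially small fraction of the variance of $x_1\cdots x_n$.

\section{How the advantage of depth grows with the domain}
\label{sec:depth}
For regular $\s$, a binary tree of four-neuron multiplication gates approximates $x_1\cdots x_n$ to any accuracy with at most $4n$ neurons \citep{lin,rolnick}. The exponential growth rate of $\mone$ is therefore also the growth rate of the advantage of depth, and we can now compute it exactly.

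\begin{cor}
Fix $R\ge1$ and $0<\ep\le1/2$. For every regular $\s$,
\[
\lim_{n\to\infty}\mone(x_1\cdots x_n)^{1/n}=\min\{R^2,2\}.
\]
The same holds for the ReLU when $R\le\sqrt2$.
\end{cor}
\begin{proof}
Take $n$th roots in Theorem \ref{thm:product}. For the ReLU, combine the bound on $\mr$ with Theorem \ref{thm:upper}.
\end{proof}

There are thus two thresholds. At $R=1$, a shallow network of size $\mathcal O(n^3\ep^{-2}\log^2(n/\ep))$ suffices, and depth saves at most a polynomial factor. For $1<R<\sqrt2$, the saving is exponential, but exponentially smaller than the $2^n$ suggested by the limit $\ep\to0$. From $R=\sqrt2$ onward, that limit gives the correct rate.

This also yields a rule of thumb: each additional bit of relative precision multiplies the width of a shallow multiplier by about four, until $n/2$ bits have been reached. For regular activations, all further precision costs only a polynomial factor in width.

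\section{Conclusion}
We have determined, up to a polynomial factor, how many neurons one hidden layer needs in order to multiply $n$ numbers to any given accuracy. The answer is the same for all regular activations, and it cannot be lowered by designing a separate activation for each neuron. For general monomials we have equally sharp answers at low and high accuracy, and we know the order of the exponent in between.

Three questions remain open here: the exact exponent in that intermediate range, the exact exponent for mean square error, and the correct power of $n$ in Theorem \ref{thm:product}.

\appendix
\section{Appendix}

\subsection{A rank test for ridge functions.}
All measures below are finite complex Borel measures. We write $\|\mu\|$ for total variation and $\hat\mu(\xi)=\int e^{\ii\xi x}d\mu(x)$ for $\xi\in\mathbb R$.

A finite array $(\mu_{uv})$ of measures on $[-1,1]$ has \emph{order $D$} if
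\[
\hat\mu_{uv}(\xi)=P_u(\xi)\,h_v(\xi)
\]
for some polynomials $P_u$ of degree at most $D$ and some functions $h_v$. Given one array $(\mu^i_{uv})$ for each variable, define $\mu_{\uv\vv}=\bigotimes_i\mu^i_{u_iv_i}$, and let $\T(f)$ be the matrix with entries $\int f\,d\mu_{\uv\vv}$.

\begin{lem}\label{lem:rank}
Suppose that the arrays have orders $D_1,\dots,D_n$, with sum $D$. If $f$ is a sum of $m$ ridge functions, then $\T(f)$ has rank at most $m(D+1)$.
\end{lem}
\begin{proof}
It suffices to treat $f=g(\av\cdot\x)$. Send a complex vector $(z_\uv)$ to the univariate polynomial
\[
Q_z(t)=\sum_\uv z_\uv\prod_iP^i_{u_i}(ta_i).
\]
Since $\deg Q_z\le D$, the kernel of this linear map has codimension at most $D+1$. Take $z$ in the kernel and fix a column $\vv$. The image of the measure $\sum_\uv z_\uv\mu_{\uv\vv}$ under $\x\mapsto\av\cdot\x$ has Fourier transform $Q_z(t)\prod_ih^i_{v_i}(ta_i)=0$. It is therefore the zero measure. Integrating $g$ against it gives $\sum_\uv z_\uv\T(f)_{\uv\vv}=0$. Thus $z$ lies in the left kernel of $\T(f)$.
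\end{proof}

A \emph{test for $x^r$} of size $s$, order $D$ and cost $\kappa$ is an $s\times s$ array of order $D$ such that the matrix $(\int x^rd\mu_{uv})$ is the identity and every $\|\mu_{uv}\|\le\kappa$. The point mass at $1$ is the \emph{trivial test}, of size $1$, order $0$ and cost $1$.

\begin{lem}\label{lem:test}
Suppose that each $x^{r_i}$ has a test of size $s_i$, order $D_i$ and cost $\kappa_i$. Put $S=\prod_is_i$, $D=\sum_iD_i$ and $\kappa=\prod_i\kappa_i$. If $S\kappa^2\eta^2\le1/2$, then
\[
\mr(p)\ge\frac{S}{2(D+1)}.
\]
\end{lem}
\begin{proof}
Let $f$ be a sum of $m$ ridge functions with $|f-p|\le\eta$ on $[-1,1]^n$. Then $\T(f)=\mathbf I+\mathbf E$, where every entry of $\mathbf E$ has modulus at most $\kappa\eta$. The Frobenius norm therefore satisfies $\|\mathbf E\|_F^2\le S^2\kappa^2\eta^2\le S/2$. On the kernel of $\T(f)$, the matrix $\mathbf E$ acts as $-\mathbf I$, so $\|\mathbf E\|_F^2\ge S-\operatorname{rank}\T(f)$. The rank is thus at least $S/2$, and Lemma \ref{lem:rank} finishes the proof.
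\end{proof}

The next lemma is the source of our sharp bounds. It provides arrays of low order whose entries can be concentrated near the points $-1$, $0$ and $1$.

\begin{lem}\label{lem:trig}
Let $(\tau_u)$ be a finite family of trigonometric polynomials of period $1$ and degree at most $K$. For $v\in\{0,1\}$, define $\mu_{uv}$ by
\[
\int f\,d\mu_{uv}=\int_0^1f(t-v)\,\tau_u(t)\,dt.
\]
This array has order $2K$.
\end{lem}
\begin{proof}
The function $h(\xi)=(e^{\ii\xi}-1)\big/\big(\ii\prod_{|j|\le K}(\xi+2\pi j)\big)$ has only removable singularities. For $|k|\le K$,
\[
\int_0^1e^{\ii\xi(t-v)}e^{2\pi\ii kt}\,dt=e^{-\ii v\xi}\,\frac{e^{\ii\xi}-1}{\ii(\xi+2\pi k)}=e^{-\ii v\xi}h(\xi)\prod_{|j|\le K,\ j\ne k}(\xi+2\pi j).
\]
Take $h_v(\xi)=e^{-\ii v\xi}h(\xi)$ and use linearity in $\tau_u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:product}.}
We first build a test of size $2$ whose cost is close to $1$.

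\begin{lem}\label{lem:two}
For all integers $r,\ell\ge1$, there is a test for $x^r$ of size $2$, order at most $Cr\ell\log(2r\ell)$ and cost $(1-\frac1{2\ell})^{-1}$.
\end{lem}
\begin{proof}
Put $N=12r\ell$ and $q=\lceil2\log_2N\rceil$, and consider the Jackson-type kernel
\[
J(t)=\Big(\frac{\sin\pi Nt}{N\sin\pi t}\Big)^{2q}.
\]
It is a nonnegative trigonometric polynomial of period $1$ and degree $q(N-1)$. Each of its Fourier coefficients is at most $\int_0^1J$ in modulus, so $1=J(0)\le2qN\int_0^1J$. On $[1/N,1-1/N]$ we have $\sin\pi t\ge2/N$, and hence $J\le4^{-q}$.

Let $\tau_0(t)=J(t-1/N)/\int_0^1J$ and $\tau_1(t)=\tau_0(1-t)$. Both are probability densities on $[0,1]$. The mass of $\tau_0$ on $[2/N,1]$ is at most $2qN4^{-q}\le N2^{-q}\le1/N$. Consequently,
\[
\int_0^1|t-u|\,\tau_u(t)\,dt\le3/N\qquad(u=0,1).
\]
Lemma \ref{lem:trig} gives a $2\times2$ array $(\mu_{uv})$ of probability measures, of order $2qN$. Let $\A$ have entries $\int x^rd\mu_{uv}$, and let $\A_0$ have entries $(u-v)^r$, so that $\A_0$ is a signed permutation matrix. Since $x^r$ is $r$-Lipschitz on $[-1,1]$, the entries of $\A-\A_0$ have modulus at most $3r/N=1/(4\ell)$. In the norm given by the largest absolute column sum, $\|\A-\A_0\|\le1/(2\ell)$. Hence $\A$ is invertible, with $\|\A^{-1}\|\le(1-\frac1{2\ell})^{-1}$.

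The measures $\mu'_{uv}=\sum_w\mu_{uw}(\A^{-1})_{wv}$ form the required test. Indeed, taking linear combinations of columns changes only the functions $h_v$, and so preserves the order.
\end{proof}

We claim that every monomial satisfies
\begin{equation}\label{eq:low}
\mr(p)\ge\frac{c\,\min\{2^n,\eta^{-2}\}}{nd\log2d}.
\end{equation}
If $\eta^{-2}<16$, this follows from $\mr(p)\ge1$. Otherwise, let $\ell=\min\{n,\lfloor\log_2(\eta^{-2}/8)\rfloor\}\ge1$. Use Lemma \ref{lem:two} for the first $\ell$ variables and the trivial test for the others. Then
\[
S=2^\ell\ge\tfrac1{16}\min\{2^n,\eta^{-2}\},\qquad\kappa=(1-\tfrac1{2\ell})^{-\ell}\le2,\qquad D\le Cnd\log2d.
\]
Since $S\le\eta^{-2}/8$, we have $S\kappa^2\eta^2\le1/2$, and Lemma \ref{lem:test} gives (\ref{eq:low}).

Setting $d=n$ proves the lower bound of the theorem. For the upper bound, use Proposition \ref{prop:diff}(ii) if $\eta\le2^{-n/2}$. Otherwise $\log(n/\eta)\le Cn$, and Theorem \ref{thm:upper} gives $\mone(p)\le Cn^5\eta^{-2}$. \qed

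\subsection{Proof of Theorem \ref{thm:sparse}.}
Note that $M\ge2$. For the upper bound, approximate the $j$th term to relative error $\min\{1/2,\ep/(sA_j)\}$. By Theorem \ref{thm:product}, each of the $s$ terms takes at most $Cn^5s^2M$ neurons.

For the lower bound, write $\chi_j(\mathbf g)=\prod_{i\in S_j}g_i$ for $\mathbf g\in\{\pm1\}^n$, and fix $j$. Choose $\lceil\log_2s\rceil$ independent uniform sign vectors. For each $l\ne j$, the probability that $\chi_j\chi_l$ equals $1$ on all of them is at most $1/s$. So some choice generates a group $G$, of size at most $2s$, on which all these characters $\chi_j\chi_l$ are nontrivial. The operator
\[
f\longmapsto\frac1{|G|}\sum_{\mathbf g\in G}\chi_j(\mathbf g)\,f(g_1x_1,\dots,g_nx_n)
\]
then sends $p$ to its $j$th term. It does not increase the uniform norm, and it multiplies the number of ridge functions by at most $2s$. Set the variables outside $S_j$ to zero and apply Theorem \ref{thm:product}. Whenever $A_j\ge2\ep$, we get
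\[
2s\,\mr(p)\ge\frac{c\,\min\{2^{|S_j|},A_j^2/\ep^2\}}{n^2\log2n}.
\]
At least one such $j$ exists, and for it the minimum is at least $2$. For every $j$ with $A_j<2\ep$, the minimum is less than $4$. Hence some $j$ with $A_j\ge2\ep$ has minimum at least $M/2$. \qed

\subsection{Proof of Theorem \ref{thm:monomial}.}
Part (i) follows from (\ref{eq:low}) and Theorem \ref{thm:upper}.

For the other parts, note that $\phi_r$ is increasing on $[0,r]$, that $\phi_r(k)\ge k\ge\log(k+1)$, and that $\phi_r(r)=r$. In particular, $\log B(L)\le L$. We also have
\[
\phi_r(\lfloor k/512\rfloor)\le\frac{1+\log512}{512}\,\phi_r(k)\le\frac{\phi_r(k)}{48}
\]
and $k+1\le512(\lfloor k/512\rfloor+1)$. Therefore, for every $L\ge0$,
\begin{equation}\label{eq:scale}
B(48L)\le512^nB(L).
\end{equation}
We abbreviate $\sum_i\phi_{r_i}(k_i)$ to $\Phi(\kv)$.

\paragraph{Lower bounds.} We need tests of larger size.

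\begin{lem}\label{lem:large}
For $1\le k\le r$, there is a test for $x^r$ of size $k+1$, order $k$ and cost $e^{9\phi_r(k)}$. For $k=r$, there is also one of cost $\binom{2r}{r}(1+\sqrt2)^{2r}$.
\end{lem}
\begin{proof}
Let $\Lambda=\{0,\dots,k-1\}\cup\{r,\dots,r+k\}$. For $0\le v\le k$, let $\psi_v$ be a measure on $[-1,1]$ such that $\int x^\lambda d\psi_v$ equals $1$ for $\lambda=r+v$ and $0$ for the other $\lambda\in\Lambda$. We choose these measures below. Write $(If)(x)=\int_0^xf$. For $0\le u,v\le k$, define $\mu_{uv}$ by its action on continuous functions:
\[
\int f\,d\mu_{uv}=\frac{(r+u)!}{r!}\int I^uf\,d\psi_v .
\]
Since $I^ux^r=\frac{r!}{(r+u)!}x^{r+u}$, the matrix $(\int x^rd\mu_{uv})$ is the identity. Since $\|I^uf\|_\infty\le\|f\|_\infty/u!$, we have
\begin{equation}\label{eq:cost}
\|\mu_{uv}\|\le\binom{r+k}{k}\|\psi_v\|.
\end{equation}
For $f(x)=e^{\ii\xi x}$, the functions $I^uf$ and $(\ii\xi)^{k-u}I^kf$ have the same $k$th derivative. They differ by a polynomial of degree less than $k$, which $\psi_v$ annihilates. Thus
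\[
\hat\mu_{uv}(\xi)=\frac{(r+u)!}{r!}(\ii\xi)^{k-u}\cdot\int I^kf\,d\psi_v,
\]
and the array has order $k$.

It remains to choose $\psi_v$. Put $\lambda=r+v$. By the M\"untz distance formula \citep[\S4.2]{borwein}, the distance in $L^2[0,1]$ from $x^\lambda$ to the span of the other monomials with exponents in $\Lambda$ is
\[
\Delta=\frac1{\sqrt{2\lambda+1}}\prod_{\lambda'\in\Lambda\setminus\{\lambda\}}\frac{|\lambda-\lambda'|}{\lambda+\lambda'+1}.
\]
Let $\psi_v$ have as its density on $[0,1]$ the component of $x^\lambda$ orthogonal to that span, divided by $\Delta^2$. It has the required moments, and $\|\psi_v\|\le1/\Delta$ by Cauchy--Schwarz. Each of the $2k$ denominators in the product is at most $4r$. The numerators multiply to at least $k!\,v!\,(k-v)!\ge k!^2/2^k$. Writing $\phi=\phi_r(k)$ and using $k!\ge(k/e)^k$, we get
\[
\|\psi_v\|\le\sqrt{5r}\;2^k(4r)^{2k}/k!^2\le\sqrt{5r}\;32^ke^{2\phi}.
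\]
Now $\binom{r+k}k\le2^ke^\phi$, $\sqrt{5r}\le er\le e^\phi$ and $64^k\le e^{5\phi}$. So (\ref{eq:cost}) gives cost $e^{9\phi}$.

When $k=r$, we have $\Lambda=\{0,\dots,2r\}$ and can choose differently. By Bernstein's classical growth estimate, a polynomial of degree at most $2r$ that is bounded by $1$ on $[-1,1]$ is bounded by $\varrho^{2r}$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. For $\varrho=1+\sqrt2$, this ellipse contains the unit disc. Cauchy's estimate then bounds each coefficient of the polynomial by $(1+\sqrt2)^{2r}$. By the Hahn--Banach and Riesz theorems, the coefficient of $x^{r+v}$ is represented by a measure $\psi_v$ of at most that norm. Now apply (\ref{eq:cost}).
\end{proof}

For part (ii), use the second test of Lemma \ref{lem:large} for every variable. Since $\binom{2r}r\le4^r/\sqrt{3r+1}$ and $4(1+\sqrt2)^2<24$, we have $s_i\kappa_i^2\le\frac12\,24^{2r_i}$. Hence $S\kappa^2\eta^2\le1/2$, with $S=\prod_i(r_i+1)$ and $D=d$. Lemma \ref{lem:test} and Proposition \ref{prop:diff}(ii) now prove part (ii).

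For part (iii), choose $\kv$ attaining $B(L/10)$. Use the first test of Lemma \ref{lem:large} where $k_i\ge1$, and the trivial test elsewhere. If $\kv\ne0$, then $\Phi(\kv)\ge1$ and
\[
S\kappa^2\eta^2\le e^{19\Phi(\kv)-2L}\le e^{-\Phi(\kv)}\le1/2.
\]
Thus $\mr(p)\ge B(L/10)/(2(d+1))$, and this is also true if $\kv=0$. Together with (\ref{eq:low}), this shows that for a suitable $C$ the number $X=\log\mr(p)+C\log2d$ satisfies
\[
X\ge\tfrac12\min\{n,L\}\qquad\text{and}\qquad X\ge\log B(L/10).
\]
If $L\le n$, then $H\le2L\le4X$. If $L>n$, then (\ref{eq:scale}) gives $H\le n+n\log512+\log B(L/10)\le16X$. This proves the lower bound in (iii).

\paragraph{Upper bound in (iii).} If $L\le n$, the bound follows from Theorem \ref{thm:upper}. If $L\ge d$, it follows from Proposition \ref{prop:diff}(ii). For $n<L<d$, we split each power into pieces of increasing complexity and decreasing size.

\begin{lem}\label{lem:split}
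For $r\ge1$, we can write $x^r=f_0+\dots+f_r$ so that:
\begin{enumerate}[(a)]
\item each $f_k$ has the form $Q_1(x)e^{rx}+Q_2(x)e^{-rx}+Q_3(x)$, with real polynomials $Q_j$ of degree at most $k$;
\item $|f_k|\le6e^{-\phi_r(k)/4}$ on $[-1,1]$;
\item $\sum_k|f_k(z)|\le e^{10r}$ for complex $z$ with $|z|\le2$.
\end{enumerate}
\end{lem}
\begin{proof}
Expand $((1-z)e^z)^r=\sum_{k\ge0}\beta_kz^k$ and put $E_k(z)=\beta_kz^ke^{-rz}$, so that $x^r=\sum_{k\ge0}E_k(1-x)$. Define
\[
f_k(x)=E_k(1-x)+(-1)^rE_k(1+x)\quad(k<r),\qquad f_r(x)=x^r-\sum_{k<r}f_k(x).
\]
Property (a) is immediate.

From $|1-z|^2=1-2\operatorname{Re}z+|z|^2\le\exp(-2\operatorname{Re}z+|z|^2)$, we obtain $|(1-z)e^z|^r\le e^{r|z|^2/2}$. Cauchy's estimate at radius $\sqrt{k/r}$, together with $\beta_0=1$, gives $|\beta_k|\le e^{\phi_r(k)/2}$ for $k\le r$. At radius $6/5$, it gives $\sum_k|\beta_k|\le6e^{3r/4}$. Since $\max_{t\ge0}t^ke^{-rt}=e^{-\phi_r(k)}$, property (b) holds for $k<r$.

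For $k=r$, the identity $f_r(-x)=(-1)^rf_r(x)$ lets us assume $0\le x\le1$. Then
\[
f_r(x)=\sum_{k\ge r}E_k(1-x)-(-1)^r\sum_{k<r}E_k(1+x).
\]
The function $t^ke^{-rt}$ increases on $[0,1]$ if $k\ge r$, and decreases on $[1,2]$ if $k<r$. So the $k$th term has modulus at most $|\beta_k|e^{-r}$, and $|f_r(x)|\le6e^{-r/4}$. This completes (b).

Finally, $\sum_k|\beta_k|3^k\le(4e^3)^r$, by comparison with $((1+z)e^z)^r$. For $|z|\le2$, it follows that $\sum_{k<r}|f_k(z)|\le2(4e^6)^r$. Hence $\sum_{k\le r}|f_k(z)|\le2^r+4(4e^6)^r\le e^{10r}$.
\end{proof}

Write $x^{r_i}=\sum_kf_{i,k}$ as in the lemma, and put
\[
F(\x)=\sum_{\kv:\ \Phi(\kv)\le48L}\ \prod_if_{i,k_i}(x_i).
\]
By (b) and $n<L$, on the cube we have
\[
|F-p|\le6^n\sum_{\Phi(\kv)>48L}e^{-\Phi(\kv)/4}\le6^ne^{-6L}\Big(\sum_{k\ge0}e^{-k/8}\Big)^n\le e^{4n-6L}\le\eta^2\le\eta/2.
\]

Inside each polynomial $Q_j$ of (a), replace $x$ by $(e^{\delta x}-1)/\delta$. This turns $f_{i,k}$ into a linear combination of at most $3(k+1)$ real exponentials. It turns $F$ into a linear combination $F_\delta$ of at most $m$ functions $e^{\av\cdot\x}$ with $\av$ real, where
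\[
m=\sum_{\Phi(\kv)\le48L}3^n\prod_i(k_i+1)\le3^nB(48L)^3\sum_{\kv}\prod_i(k_i+1)^{-2}\le5^nB(48L)^3.
\]
The last step uses $3\cdot\pi^2/6<5$. As $\delta\to0$, the functions $F_\delta$ tend to $F$ uniformly on compact subsets of $\mathbb C^n$, so their Taylor coefficients converge as well.

Let $\Pi$ denote truncation of the Taylor series at the origin to total degree less than $20d$. For $\x$ in the cube, (c) gives $|F(z\x)|\le e^{10d}$ when $|z|\le2$. Cauchy's estimate in $z$ then yields
\[
|F(\x)-\Pi F(\x)|\le e^{10d}\,2^{1-20d}\le e^{-d}/4\le\eta/4.
\]
For small $\delta$, the polynomial $\Pi F_\delta$ therefore has uniform distance less than $\eta$ from $p$. It is a sum of $m$ ridge polynomials of degree less than $20d$. By Proposition \ref{prop:diff}(i) and (\ref{eq:scale}),
\[
\mone(p)\le20dm\le20d\,(5\cdot512^3)^nB(L)^3\le(2d)^Ce^{CH},
\]
since $H=n+\log B(L)$ in this range. \qed

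\subsection{Proof of Theorem \ref{thm:mean}.}
For a bounded Borel function $f$ on $[-1,1]^n$, let $\T_\infty(f)$ be the matrix with entries
\[
\int_{[0,1]^n}f(\mathbf t-\vv)\,e^{2\pi\ii\,\kv\cdot\mathbf t}\,d\mathbf t\qquad(\kv\in\mathbb Z^n,\ \vv\in\{0,1\}^n).
\]
The cubes $[0,1]^n-\vv$ tile $[-1,1]^n$, so Parseval's identity gives $\|\T_\infty(f)\|_F=\|f\|_2$. For an integer $K\ge1$, let $\T(f)$ consist of the rows with all $|k_i|\le K$. If $f$ is a sum of $m$ ridge functions, then $\T(f)$ has rank at most $m(2nK+1)$, by Lemmas \ref{lem:rank} and \ref{lem:trig}.

The matrix $\T_\infty(p)$ is a tensor product, with one factor for each variable. The factor for $x^r$ has two columns, holding the Fourier coefficients of $t^r$ and $(t-1)^r$ on $[0,1]$. We need two facts about this factor.

First, both columns have squared norm $1/(2r+1)$, and their inner product has modulus $r!^2/(2r+1)!\le\frac1{2(2r+1)}$. So the squared operator norm is at most $3/4$ of the squared Frobenius norm.

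Second, integration by parts bounds the entries in row $k\ne0$ by $1/(\pi|k|)$. So the rows with $|k|>K$ carry a fraction at most $2(2r+1)/(\pi^2K)\le r/K$ of the squared Frobenius norm.

Taking tensor products, we obtain
\[
\|\T(p)\|_{\mathrm{op}}^2\le(3/4)^n\|p\|_2^2,\qquad\|\T(p)\|_F^2\ge(1-d/K)\|p\|_2^2.
\]
By the Eckart--Young theorem, the squared Frobenius distance from a matrix to any matrix of rank at most $\rho$ is at least the sum of its squared singular values after the largest $\rho$ are removed. With $\gamma=m(3/4)^n$, this gives
\[
\|f-p\|_2^2\ge\|\T(f)-\T(p)\|_F^2\ge\big(1-d/K-(2nK+1)\gamma\big)\|p\|_2^2 .
\]
The theorem is trivial if $\gamma>1$. Otherwise, take $K=\lceil\gamma^{-1/2}\rceil\le2\gamma^{-1/2}$. Then $d/K\le d\sqrt\gamma$ and $(2nK+1)\gamma\le5n\sqrt\gamma\le5d\sqrt\gamma$, which proves the theorem. \qed

\end{document}
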